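\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Order-Blind Noniterative Decoders Need Nearly $k^2$\\
Binary Measurements to Tolerate\\ Mean-Square or Burst Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noniterative algorithm of Lotfi and Vidyasagar estimates each component of a real $k$-sparse vector by a vote among the binary measurements that contain it. The vote ignores the order of these measurements, and at least on the order of $k^2$ measurements are used. In this paper we ask whether some other order-blind rule, together with some other binary matrix, can do much better. The rule may be nonlinear, discontinuous and arbitrarily expensive. We show that if it tolerates mean-square noise with constant amplification, then $m=\Omega(k^2\ln n/\ln^6(k\ln n))$ measurements are necessary in every dimension $n\ge k^3$. The same holds if it tolerates bounded noise together with bursts in a constant fraction of the entries that it reads. The median achieves $O(k^2\ln n)$ in both models, whereas a rule that sees the order tolerates mean-square noise with $O(k\ln n)$ measurements. For bounded noise alone we obtain the same lower bound with $k^{5/3}$ in place of $k^2$. The main step shows that a robust order-blind rule forces the existence of a \emph{linear} rule with small cross-talk.
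\end{abstract}

\section{Introduction}

\subsection{Definition of Order-Blind Recovery}

Let $A\in\{0,1\}^{m\times n}$, $n\ge2$, have columns $a_1,\dots,a_n$, and let $\Sigma_k$ be the set of vectors in $\R^n$ with at most $k$ nonzero components. We observe $y=Ax+\eta$, where $x\in\Sigma_k$ and $\eta$ is noise. Put $I_j=\{i:A_{ij}=1\}$ and $q_j=|I_j|$. As in \cite{LV}, the restriction $\bar y_j$ of $y$ to $I_j$ is called the \textbf{reduced measurement vector}; $\bar\eta_j$ is defined in the same way.

\begin{definition}
A \textbf{single-pass decoder} is a family of functions $f_j:\R^{I_j}\to\R$, with output $\hat x_j=f_j(\bar y_j)$. It is \textbf{order-blind} if every $f_j$ is invariant under all permutations of its arguments. More generally, it is \textbf{$L$-colored} if each $I_j$ can be split into at most $L$ classes so that $f_j$ is invariant under permutations within classes.
\end{definition}

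Thus order-blind means $1$-colored. Nothing else is assumed about $f_j$. It may depend on $A$, $j$, $k$ and the noise level, and it need not be continuous or computable.

\begin{definition}
Let $D\ge1$. A single-pass decoder is \textbf{$D$-robust of order $k$} if, for some $\epsilon>0$, we have $|\hat x_j-x_j|\le D\epsilon$ for all $j$, all $x\in\Sigma_k$ and all admissible $\bar\eta_j$. We use three notions of admissibility.
\begin{enumerate}
\item \textbf{Mean-square noise:} $\|\bar\eta_j\|_2\le\epsilon\sqrt{q_j}$.
\item \textbf{$\theta$-burst noise:} all but at most $\theta q_j$ entries of $\bar\eta_j$ have magnitude at most $\epsilon$, and the others are arbitrary.
\item \textbf{Bounded noise:} $\|\bar\eta_j\|_\infty\le\epsilon$.
\end{enumerate}
\end{definition}

Suppose that every column has weight $q$. Then the first requirement is implied by the usual notion of robust sparse recovery \cite[Definition 1]{LV} for the column-normalized matrix $A/\sqrt q$. The second corresponds to the combined model of \cite{LV} with $M=\theta q$ corrupted measurements, in which a small residual part of $x$ acts as bounded noise.

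\subsection{Overview and Our Contributions}

The \emph{main assumption} of \cite{LV} is that all columns have weight $q$ and distinct columns share at most $r-1$ ones. If $q>2k(r-1)+2M$, then more than half of the entries of $\bar y_j$ are within $\epsilon$ of $x_j$. The modified algorithm of \cite{LV}, with ties broken by value, is then order-blind and $3$-robust against $(M/q)$-burst noise. Its matrix, due to DeVore \cite{DeVore}, has $q^2$ rows.

It is easy to see why a \emph{vote} is expensive: it needs entries that the other nonzero components have not touched. But the multiset of entries of $\bar y_j$ holds much more information than its mode. A decoder could compute moments, fit a mixture, or recognize rows by their multiplicities, and the matrix could be designed to help it. We show that, in the presence of mean-square or burst noise, all such devices together gain at most a polylogarithmic factor. Write
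\[
\ell=\ln(4mk).
\]
Our results are the following.
\begin{enumerate}
\item If $A$ admits an $L$-colored decoder that is $D$-robust of order $k$ against mean-square noise, then each $x_j$ also has a linear estimator with cross-talk $O(D\sqrt L\,\ell^{5/2}/k)$ (Theorem~\ref{thm:lin}).
\item Consequently $m=\Omega(\min\{n,\,k^2\ln n/(D^2L\ell^6)\})$. For $\theta$-burst noise, the second term is multiplied by $\theta$ (Theorem~\ref{thm:main}).
\item For order-blind decoders and bounded noise alone, $m=\Omega(\min\{n,\,k^{5/3}\ln n/(D^2\ell^6)\})$. We do not know whether this exponent is optimal.
\end{enumerate}
Section~\ref{sec:con} shows that the exponent $2$ is attained, and that for mean-square noise it drops to $1$ when the decoder may use the order.

\section{Literature Review}

\subsection{Voting Decoders and Linear Decoders}

Quadratic lower bounds are known for two special kinds of rule. First, suppose that a rule returns either zero or one of the entries of $\bar y_j$, and is exact on $\Sigma_k$. Taking generic nonzero values shows that no column is covered by $k-1$ others. The bounds for cover-free families \cite{DR,Furedi} then give $m=\Omega(\min\{n,k^2\ln n/\ln k\})$.

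Second, a linear rule with cross-talk $O(1/k)$ factors a perturbed identity matrix through $\R^m$. The following result then applies.

\begin{theorem}\label{thm:alon}
(See \cite[Theorem 1.1]{Alon}.) There is an absolute constant $c>0$ such that every real $n\times n$ matrix with unit diagonal and off-diagonal entries of magnitude at most $\beta$, where $1/(2\sqrt n)\le\beta<1/4$, has rank at least $c\ln n/(\beta^2\ln(1/\beta))$.
\end{theorem}

This connection is used for deterministic sketches in \cite{NNW} and for linear read-outs of sparse features in \cite{GKP}. Neither argument applies to a general symmetric function, which need not select an entry and need not be close to linear. We are not aware of an earlier bound for such decoders that is superlinear in $k$ by a power of $k$.

\subsection{Other Related Results}

Every decoder with the guarantee $\|\hat x-x\|_\infty\le\|x\|_1/k$ on \emph{all} of $\R^n$ needs $\Omega(k^2)$ measurements when $n$ is large; see \cite{NNW}. That is a different requirement, since our signals are exactly sparse. The lower bounds in \cite{LV2} concern binary matrices that satisfy a girth-based sufficient condition for basis pursuit.

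In the other direction, the theory of unlabeled sensing \cite{UHV} shows that $2d$ generic real, noiseless measurements determine every vector of $\R^d$ even when their order is lost. So loss of order is not by itself an obstacle to recovery.

\subsection{Tools}

We use the matrix Chernoff bounds in the following form.

\begin{theorem}\label{thm:chernoff}
(See \cite[Theorem 5.1.1]{Tropp}.) Let $S$ be a finite sum of independent positive semidefinite operators of norm at most $R$ on a $q$-dimensional space. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\E S$. Then
\[
\Pr\{\lambda_{\min}(S)\le\mu_-/2\}\le qe^{-\mu_-/(8R)},\qquad
\E\|S\|\le(e-1)\mu_++R\ln q .
\]
\end{theorem}

We also need three lemmas. They are not new, and short proofs are given in the Appendix. The first is the moment-matching device of minimax statistics \cite{LNS}. The second is a consequence of Mehler's formula. The third is a form of the comparison between the Wasserstein distance and a negative Sobolev norm \cite{BL,Peyre}.

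\begin{lemma}\label{lem:mom}
For every $N\ge1$ there are random variables $\alpha^+,\alpha^-\in[-1,1]$ whose moments of orders $2,\dots,N$ agree, and with $\E\alpha^+-\E\alpha^-=2/N$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $z\in\R^q$ be centered Gaussian, with covariance matrix at most $q\Lambda I$ and $\E z_i^2=s_i^2>0$. Then, for bounded measurable functions $F_i$,
\[
\Var\Big(\frac1q\sum_iF_i(z_i)\Big)\le\frac\Lambda q\sum_i\frac{\Var F_i(z_i)}{s_i^2}.
\]
\end{lemma}

Let $\mu,\nu$ be compactly supported measures on $\R$ of equal mass, with distribution functions $F_\mu,F_\nu$ and quantile functions $Q_\mu,Q_\nu$. The Wasserstein distance is $W(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2}$.

\begin{lemma}\label{lem:W}
If $\mu\ge\rho(a)\,da$ with $\rho\ge0$, then $W(\mu,\nu)^2\le C\int (F_\mu-F_\nu)^2/\rho\;da$, where $0/0=0$.
\end{lemma}

Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants. Those without subscripts may change from line to line.

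\section{The New Lower Bound}

\subsection{Statement of the Results}

\begin{theorem}\label{thm:lin}
Suppose $A\in\{0,1\}^{m\times n}$ admits a $D$-robust decoder of order $k$ in one of the following settings, and define $\beta$ accordingly.
\begin{enumerate}
\item The decoder is $L$-colored and the noise is mean-square: $\beta=C_0D\sqrt L\,\ell^{5/2}/k$.
\item The decoder is $L$-colored and the noise is $\theta$-burst, $0<\theta<1$: $\beta=C_0D\sqrt{L/\theta}\,\ell^{5/2}/k$.
\item The decoder is order-blind and the noise is bounded: $\beta=C_0D\,\ell^{5/2}/k^{5/6}$.
\end{enumerate}
Then for every $j$ there is a vector $b_j\in\R^m$, supported on $I_j$, such that
\[
b_j^\top a_j=1,\qquad |b_j^\top a_t|\le\beta\quad\text{for all }t\ne j .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
In each setting of Theorem~\ref{thm:lin},
\[
m\ge c\min\Big\{n,\ \frac{\ln n}{\beta^2\ell}\Big\}.
\]
\end{theorem}

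\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:lin}]
Robustness forces the columns to be distinct, so $m\ge\log_2n$. This settles the cases $\beta\ge1/4$ and $n\le4$. Otherwise apply Theorem~\ref{thm:alon}, with $\max\{\beta,1/(2\sqrt n)\}$, to the matrix $(b_j^\top a_t)_{j,t}$. Its rank is at most $m$. We may take $C_0\ge1$, so that $\ln(1/\beta)\le\ln k\le\ell$, and the bound follows.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lin}. Setting 2 reduces to Setting 1. Indeed, by Markov's inequality, mean-square noise of level $\epsilon\sqrt\theta$ is $\theta$-burst noise of level $\epsilon$. Hence a decoder in Setting 2 is $(D/\sqrt\theta)$-robust against mean-square noise.

\subsection{Reduction to a Pair of Confusable Signals}

Fix $j$, write $q=q_j$, and identify $\R^{I_j}$ with $\R^q$. Robustness implies $q\ge1$. Column $j$ restricts to the all-ones vector $\one$. Let $\V\subseteq[-1,1]^q$ consist of the restrictions of $\pm a_t$ for $t\ne j$. By linear programming duality,
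\[
\min_{b^\top\one=1}\ \max_{v\in\V}\,b^\top v
=\max\{g:\ g\one\in\operatorname{conv}\V\}=:\gamma\in[0,1].
\]
We must show that $\gamma\le\beta$. Fix a random vector $v\in\V$ with
\[
\E v=\gamma\one,\qquad\text{and put}\quad w=v-\gamma\one .
\]
Then $\E w=0$ and $\|w\|_\infty\le2$. We may assume $k\ge4$, since otherwise $\beta\ge1$ for large $C_0$. Put $h=\lfloor(k-1)/3\rfloor$, so that $h\ge k/6$.

Equip $\R^q$ with the normalized inner product $\ip y{y'}=q^{-1}\sum_iy_iy'_i$ and its norm $\|\cdot\|$. Let $y\otimes y$ denote the operator $y'\mapsto\ip y{y'}y$. Define
\[
d(y,y')=\min_\Pi\|y-\Pi y'\|,\qquad d_\infty(y,y')=\min_\Pi\|y-\Pi y'\|_\infty ,
\]
where $\Pi$ ranges over the color-preserving permutations. Both are pseudometrics, and both are unchanged when the same multiple of $\one$ is added to the two arguments.

\begin{lemma}\label{lem:sep}
Suppose each of $y^+,y^-$ is a linear combination of at most $k-1$ elements of $\V$, and let $\delta\in\R$. In Setting 1,
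\[
|\delta|\le2D\,d(y^+,\,y^-+\delta\one).
\]
In Setting 3 the same holds with $d_\infty$.
\end{lemma}

\begin{proof}
The vector $y^+$ is the noiseless reduced measurement of some $x\in\Sigma_k$ with $x_j=0$. The vector $y^-+\delta\one$ is that of some $x'\in\Sigma_k$ with $x'_j=\delta$. Suppose their distance is at most $\epsilon$. Then a permutation of $y^+$ is an admissible observation of $x'$. Hence $f_j(y^+)$ is within $D\epsilon$ of both $0$ and $\delta$, and $|\delta|\le2D\epsilon$. The general case follows by scaling $x$ and $x'$.
\end{proof}

Here is the idea of the construction. Add $h$ independent copies of $v$ with random amplitudes $\alpha^+$ or $\alpha^-$. The two sums differ in their drift along $\one$. Since $\E w=0$, Lemma~\ref{lem:mom} makes all low moments of their fluctuations agree. This alone does not suffice, because the decoder sees one realized histogram and not an average. We must make the realized histograms agree as well.

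In what follows, $\alpha^\pm$ come from Lemma~\ref{lem:mom} with $N=\lceil C_2\ell\rceil$, where $C_2$ is sufficiently large.

\subsection{Mean-Square Noise}

Put $\lambda=64\ell$. We first spend $h$ columns to remove the directions in which the rows fluctuate together. This is ridge regression on a sampled dictionary, as in the Nystr\"om method \cite{AM}. We then spend $h$ more columns on a Gaussian mask.

\begin{lemma}\label{lem:prep}
There are a subspace $U$ spanned by at most $2h$ elements of $\V$, a random vector $u$ that is a function of $v$, and independent centered Gaussian vectors $z^0,z^1$, with the following properties. Here $z=z^0+z^1$ and $s_i^2=\E z_i^2$.
\begin{enumerate}
\item[(a)] $\E u=0$, $\|u\|\le2$, and $u+\gamma\one\in U+\R v$.
\item[(b)] $\E\|z^0\|^2=\lambda$, and $z^1\in U+\R\one$ almost surely.
\item[(c)] For all $y$, $\ h\,\E\ip uy^2\le2\lambda\|y\|^2$ and $\E\ip zy^2\le10\lambda\|y\|^2$.
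\item[(d)] For all $i$, $\ |u_i|\le s_i/2$, $\ h\,\E u_i^2\le2s_i^2$, and $1\le s_i\le e^{C\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Regression.} Let $M=h\,\E\,v\otimes v$, and let $T=\sum_{t=1}^hv_t\otimes v_t$ for independent copies $v_t$ of $v$. The operator
\[
(M+\lambda I)^{-1/2}(T+\lambda I)(M+\lambda I)^{-1/2}
\]
has mean $I$. It is a sum of independent positive semidefinite terms of norm at most $1/\lambda$, once its deterministic part is split into $\lceil\lambda\rceil$ equal pieces. Since $qe^{-\lambda/8}<1$, Theorem~\ref{thm:chernoff} lets us fix $v_1,\dots,v_h$ with $M\preceq2(T+\lambda I)$. Define
\[
P=T(T+\lambda I)^{-1},\qquad u=(I-P)w .
\]
We have $0\preceq P\preceq I$, and the range of $P$ is the span of $v_1,\dots,v_h$. Also $u+\gamma\one=v-Pw$. This gives (a) for any $U$ that contains $v_1,\dots,v_h$. Since $I-P=\lambda(T+\lambda I)^{-1}$ and $\E\,w\otimes w\preceq\E\,v\otimes v$,
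\[
h\,\E\,u\otimes u\preceq(I-P)M(I-P)\preceq2\lambda^2(T+\lambda I)^{-1}\preceq2\lambda I .
\]
This is the first half of (c).

Let $\chi_i$ be $q$ times the $i$th coordinate vector, so that $y_i=\ip y{\chi_i}$, and put $\kappa_i=\ip{P\chi_i}{\chi_i}$. From $P\preceq T/\lambda$ we get $\kappa_i\le h/\lambda$. By the Cauchy--Schwarz inequality, $|(Pw)_i|\le2\sqrt{\kappa_i}$. Hence
\begin{equation}\label{eq:point}
u_i^2\le8(1+\kappa_i).
\end{equation}

\textbf{The mask.} Draw independent copies $u'_1,\dots,u'_h$ of $u$. By Theorem~\ref{thm:chernoff} with $R=4$, and Markov's inequality,
\begin{equation}\label{eq:op}
\Big\|\sum_tu'_t\otimes u'_t\Big\|\le8\lambda
\end{equation}
with probability at least $1/2$. If $h\,\E u_i^2\ge\lambda(1+\kappa_i)$, then \eqref{eq:point} and the scalar Chernoff bound show that
\begin{equation}\label{eq:low}
\sum_t(u'_{t,i})^2\ge\tfrac12h\,\E u_i^2
\end{equation}
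fails with probability at most $e^{-\ell}\le1/(4q)$. Fix a sample that satisfies \eqref{eq:op}, and satisfies \eqref{eq:low} for all such $i$. Let $U$ be spanned by $v_1,\dots,v_h$ and the $h$ elements of $\V$ underlying this sample.

Let $z^0$ have independent $\mathcal N(0,\lambda)$ entries. Its covariance operator for the normalized inner product is $(\lambda/q)I$. Let $z^1$ be centered Gaussian with covariance operator $\lambda P+\sum_tu'_t\otimes u'_t$. The range of this operator lies in $U+\R\one$, which gives (b). The second half of (c) follows from \eqref{eq:op}. Finally,
\[
s_i^2=\lambda(1+\kappa_i)+\sum_t(u'_{t,i})^2 .
\]
Now (d) follows from \eqref{eq:point}, \eqref{eq:low} and $\kappa_i\le h/\lambda$.
\end{proof}

For each sign, take independent copies $\alpha_1^\pm,\dots,\alpha_h^\pm$ of $\alpha^\pm$. Take also fresh independent copies $u_{(1)},\dots,u_{(h)}$ of $u$. All of these are independent of one another and of $z^0,z^1$. Define
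\[
S^\pm=\sum_{t=1}^h\alpha_t^\pm u_{(t)},\qquad X^\pm=S^\pm+z .
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The next lemma holds for either sign, so we drop the superscript. The density of $X_i$ is
\[
\rho_i(a)=s_i^{-1}\,\E\,\phi\big((a-S_i)/s_i\big).
\]

\begin{lemma}\label{lem:var}
For every set $J$ of rows and every $a\in\R$,
\[
\Var\Big(\frac1q\sum_{i\in J}1\{X_i\le a\}\Big)\le\frac{C\lambda}q\sum_{i\in J}\frac{\rho_i(a)}{s_i}.
\]
\end{lemma}

\begin{proof}
Condition on $S$ and apply Lemma~\ref{lem:gauss} with $\Lambda=10\lambda$. Since $\Phi(1-\Phi)\le C\phi$, the expected conditional variance obeys the stated bound. It remains to bound the variance of the conditional mean
\[
Z=\frac1q\sum_{i\in J}\Phi\big((a-S_i)/s_i\big).
\]
Let $Z_t$ be the same expression with the summand $\xi=\alpha_tu_{(t)}$ removed from $S$. The Efron--Stein inequality gives $\Var Z\le\sum_t\E(Z-Z_t)^2$.

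Fix $t$ and put $p_i=(a-S_i+\xi_i)/s_i$, which is independent of $\xi$. Let $\psi(p)$ be the supremum of $\phi+|\phi'|$ over $[p-1,p+1]$. Since $|\xi_i|\le s_i/2$, Taylor's theorem gives
\[
|Z-Z_t|\le\Big|\frac1q\sum_{i\in J}\frac{\phi(p_i)}{s_i}\,\xi_i\Big|
+\frac1q\sum_{i\in J}\frac{\psi(p_i)}{s_i^2}\,\xi_i^2 .
\]
Given $p$, the first term has second moment at most $(2\lambda/h)\,q^{-1}\sum_J\psi(p_i)^2/s_i^2$, by (c). By the Cauchy--Schwarz inequality, the square of the second term is at most
\[
\|\xi\|^2\cdot\frac1q\sum_{i\in J}\frac{\psi(p_i)^2\,\xi_i^2}{s_i^4}.
\]
By (a) and (d), the conditional mean of this is at most $(8/h)\,q^{-1}\sum_J\psi(p_i)^2/s_i^2$.

Finally, $\psi(p)^2\le C\phi(p')$ whenever $|p-p'|\le1$. Therefore $\E\psi(p_i)^2\le Cs_i\rho_i(a)$. Summing over the $h$ values of $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:close}
$\E\,d(X^+,X^-)^2\le CL\ell^3$.
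\end{lemma}

\begin{proof}
\textbf{Truncation.} Use (d) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. For either choice of $X=X^\pm$, both $\E e^{X_i/s_i}$ and $\E e^{-X_i/s_i}$ are at most $e^{5/2}$. Let $Y_i^\pm$ be $X_i^\pm$ clipped to $[-R_i,R_i]$, where $R_i=C_1\ell s_i$. For large $C_1$,
\[
\E(X_i^\pm-Y_i^\pm)^2\le Cs_i^2e^{-C_1\ell}\le1 .
\]
It therefore suffices to prove the bound for $Y^\pm$. Put $R=\max_iR_i\le e^{C\ell}$.

For a color class $I$, let $\hat\mu_I^\pm$ place mass $1/q$ at $Y_i^\pm$ for each $i\in I$, and let $\mu_I^\pm=\E\hat\mu_I^\pm$. Sorting gives an optimal matching on the line, so
\begin{equation}\label{eq:dW}
d(Y^+,Y^-)^2=\sum_IW(\hat\mu_I^+,\hat\mu_I^-)^2 .
\end{equation}

\textbf{Fluctuation.} Fix $I$ and a sign, and let $J(a)=\{i\in I:R_i>|a|\}$. For almost every $a$, the distribution function of $\hat\mu_I$ at $a$ is a deterministic number plus $q^{-1}\sum_{J(a)}1\{X_i\le a\}$. Moreover, $\mu_I\ge\rho(a)\,da$, where $\rho(a)=q^{-1}\sum_{J(a)}\rho_i(a)$. For $i\in J(a)$ we have $1/s_i\le\min\{1,C_1\ell/|a|\}$. Lemmas~\ref{lem:W} and~\ref{lem:var} now yield
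\[
\E\,W(\mu_I,\hat\mu_I)^2\le C\lambda\int_{-R}^R\min\{1,C_1\ell/|a|\}\,da\le C\ell^3 .
\]

\textbf{Bias.} In $\E\,\Phi((a-S_i^+)/s_i)$, replace $\alpha_t^+$ by $\alpha_t^-$ for one $t$ at a time. At each step, expand to degree $N$ in $\alpha_t^\pm u_{(t),i}/s_i$. The linear terms have mean zero because $\E u=0$. The other terms have equal means by Lemma~\ref{lem:mom}. Each remainder is at most $2^{-N-1}$, because $|u_i|\le s_i/2$ and $|\Phi^{(l)}|\le l!$.

Thus the distribution functions of $\mu_I^+$ and $\mu_I^-$ differ by at most $h2^{-N}|I|/q$ almost everywhere. Both measures are supported in $[-R,R]$, so
\[
\sum_IW(\mu_I^+,\mu_I^-)^2\le2R\sum_I\int|F_{\mu_I^+}-F_{\mu_I^-}|\le4R^2h\,2^{-N}\le1
\]
for large $C_2$. The lemma follows from \eqref{eq:dW} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin} in Setting 1]
By (b), there is a random scalar $\zeta$ with $z^1+\zeta\one\in U$. Define
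\[
y^\pm=S^\pm+z^1+\Big(\zeta+\gamma\sum_t\alpha_t^\pm\Big)\one,\qquad
\delta=\gamma\sum_t(\alpha_t^+-\alpha_t^-).
\]
By (a), each $y^\pm$ is a linear combination of at most $3h\le k-1$ elements of $\V$. Also
\[
d(y^+,y^-+\delta\one)=d(S^++z^1,\,S^-+z^1)\le d(X^+,X^-)+2\|z^0\| .
\]
Apply Lemma~\ref{lem:sep} to each realization and take expectations. By Lemma~\ref{lem:close},
\[
\frac{2h\gamma}N=\E\delta\le CD\sqrt L\,\ell^{3/2}.
\]
Since $h\ge k/6$ and $N\le C\ell$, this gives $\gamma\le CD\sqrt L\,\ell^{5/2}/k$.
\end{proof}

\subsection{Bounded Noise}

Now every order statistic has to be matched, including the extreme ones, and these need not concentrate. We compare instead the laws of a randomized summary of the histogram.

\begin{proof}[Proof of Theorem~\ref{thm:lin} in Setting 3]
We may assume $h\ge C_3\ell^3$ for a large $C_3$, since otherwise $\beta\ge1$ for large $C_0$. With $c_1$ small and with independent copies $w_{(t)}$ of $w$, put
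\[
\tau_0=c_1h^{-1/6}\ell^{-1/2},\qquad S^\pm=\tau_0\sum_{t=1}^h\alpha_t^\pm w_{(t)} .
\]
By Hoeffding's inequality, $\|S^\pm\|_\infty\le h^{1/3}$ with probability at least $0.99$.

\textbf{The summary.} Let $\sigma(a)=1/(1+e^a)$ and $\pi=-\sigma'>0$. For $g\in\R$, define
\[
F_g(y)=\sum_i\sigma(y_i-g),\qquad H_g(y)=\sum_i\pi(y_i-g).
\]
Thus $F_g$ is a soft count of the entries below $g$. For the integers $g$ with $|g|\le4h^{1/3}$, put
\[
O_g(y)=F_g(y)+\omega H_g(y)\zeta_g,\qquad \omega=\frac1{4e\sqrt\ell},
\]
where the $\zeta_g$ are independent standard normal variables. Let $Q_y$ be the joint density of $O(y)=(O_g(y))_g$.

\textbf{Analyticity.} The logarithmic derivative of $\pi$ is $-\tanh(a/2)$, which is bounded on the strip $|\operatorname{Im}a|\le1$. Hence, for real $y$, for $\|w\|_\infty\le2$ and for complex $|\tau|\le2\tau_0$,
\[
\mu:=\frac{F_g(y+\tau w)-F_g(y)}{\omega H_g(y)}=O(\tau_0/\omega),\qquad
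\kappa:=\frac{H_g(y+\tau w)}{H_g(y)}=1+O(\tau_0).
\]
Put $b=\kappa^{-2}$. Completing the square gives
\[
\int\Big|\frac1\kappa\,\phi\Big(\frac{o-\mu}\kappa\Big)\Big|\,do
=\Big(\frac{|b|}{\operatorname{Re}b}\Big)^{1/2}
\exp\Big(\frac{|b|^2(\operatorname{Im}\mu)^2}{2\operatorname{Re}b}\Big)
\le\exp(C\tau_0^2\ell).
\]
There are at most $9h^{1/3}$ values of $g$, and $h^{1/3}\tau_0^2\ell=c_1^2$. So the analytic continuation of $Q_{y+\tau w}$ has $L^1$ norm at most $C$ on the disk $|\tau|\le2\tau_0$. By Cauchy's estimates, its Taylor polynomial of degree $N$ in $\tau$ has $L^1$ error at most $C2^{-N}$ for $|\tau|\le\tau_0$.

The linear Taylor term is linear in $w$, so it has mean zero. The other terms have the same means for $\tau=\tau_0\alpha^+$ and for $\tau=\tau_0\alpha^-$. Replacing the amplitudes one at a time, we find that the laws of $O(S^+)$ and $O(S^-)$ are within total variation distance $Ch2^{-N}\le0.01$.

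\textbf{A good realization.} Couple the two experiments so that the summaries agree with probability at least $0.99$. In each experiment, with probability at least $0.97$, we have $\|S^\pm\|_\infty\le h^{1/3}$, all $|\zeta_g|\le4\sqrt\ell$, and $|\sum_t\alpha_t^\pm-h\E\alpha^\pm|\le10\sqrt h$. Fix a realization in which all these events occur.

For $|a'-a|\le1$ we have $\pi(a')\ge\pi(a)/e$. Hence $F_{g-1}\le F_g-H_g/e$ and $F_{g+1}\ge F_g+H_g/e$. It follows that, for every $g$ in the grid,
\begin{equation}\label{eq:inter}
F_{g-1}(S^+)\le O_g(S^+)=O_g(S^-)\le F_{g+1}(S^-).
\end{equation}
Let $a$ be the $i$th smallest entry of $S^+$, and put $g=\lceil a+\ell+1\rceil$, which lies in the grid. Then $F_{g-1}(S^+)\ge i-qe^{-\ell}\ge i-1/4$. If the $i$th smallest entry of $S^-$ were at least $g+1+\ell$, we would have $F_{g+1}(S^-)\le i-1+qe^{-\ell}\le i-3/4$, contradicting \eqref{eq:inter}. The same argument applies with the signs exchanged. Therefore
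\[
d_\infty(S^+,S^-)\le2\ell+3 .
\]

The vectors $y^\pm=S^\pm+\gamma\tau_0(\sum_t\alpha_t^\pm)\one$ are linear combinations of at most $h$ elements of $\V$. For large $C_3$,
\[
\delta:=\gamma\tau_0\sum_t(\alpha_t^+-\alpha_t^-)\ge\gamma\tau_0\,(2h/N-20\sqrt h)\ge\gamma\tau_0h/N .
\]
Lemma~\ref{lem:sep} gives $\gamma\tau_0h/N\le2D(2\ell+3)$, that is, $\gamma\le CD\ell^{5/2}k^{-5/6}$.
\end{proof}

\section{Number of Measurements Required by Various Decoders}\label{sec:con}

The two constructions in this section use standard arguments. They show how close Theorem~\ref{thm:main} is to the truth. The first replaces the vote of \cite{LV} by the median, as is customary in sketching \cite{CCF}.

\begin{theorem}\label{thm:median}
Suppose $A$ satisfies the main assumption with $q\ge4k(r-1)$. Then the median of $\bar y_j$ is $2$-robust of order $k$ against mean-square noise, and $1$-robust against $\theta$-burst noise for $0\le\theta<1/4$. Such matrices exist with $m=O(k^2\ln n)$, and with $m=O(r^2k^2)$ when $n\le k^r$.
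\end{theorem}

\begin{proof}
At least $3q/4$ entries of the noiseless reduced vector equal $x_j$. If the median errs by $t>0$, then at least $q/4$ of these entries carry noise of magnitude at least $t$. Both robustness claims follow.

When $n\le k^r$, use DeVore's matrix for a prime $q=O(rk)$ with $q\ge4k(r-1)$. In general, take $q=\lceil8k\ln n\rceil$ blocks of $32k$ rows, and let each column choose one row from each block uniformly at random. Two columns overlap in at least $q/(4k)$ rows with probability at most $(e/8)^{q/(4k)}\le n^{-2}$. A union bound over the pairs finishes the proof.
\end{proof}

\begin{theorem}\label{thm:ordered}
There is a binary matrix with $O(k\ln n)$ rows and a single-pass decoder, which is allowed to use the order, that is $O(1)$-robust of order $k$ against mean-square noise.
\end{theorem}

\begin{proof}
Let each row $a$ independently choose $p\in\{1/4,1/2\}$ uniformly, and then have independent Bernoulli($p$) entries. Fix $x\in\Sigma_{2k}$ with $x_j=1$, and put $s=\sum_{t\ne j}x_t$. One of the numbers $1+s/4$ and $1+s/2$ has magnitude at least $1/3$. Given the corresponding $p$ and $a_j=1$, the variable $Y=a^\top x$ satisfies $\E Y^2\ge1/9$ and $\E Y^4\le C(\E Y^2)^2$. By the Paley--Zygmund inequality, the event $\{a_j=1,\ |a^\top x|\ge1/6\}$ has probability at least $c$.

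As $j$ and $x$ vary, these events form a class of VC dimension $O(k\ln n)$. So for $m=\lceil Ck\ln n\rceil$ there is a matrix in which each event contains at least $cm/2$ rows. For this matrix,
\[
\|(Ax)_{I_j}\|_2\ge c\,|x_j|\sqrt{q_j}\qquad\text{for all $j$ and all }x\in\Sigma_{2k}.
\]
The decoder finds any $k$-sparse vector that fits $\bar y_j$ within the noise level, and returns its $j$th component.
\end{proof}

No claim of efficiency is made for this last decoder. Table~\ref{tab} collects the results. To obtain its lower bounds from Theorem~\ref{thm:main}, note that $n\ge ck^2\ln n$ when $n\ge k^3$, and that $\ell=O(\ln(k\ln n))$ unless $m$ already exceeds $k^2\ln n$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Decoder & Noise & Necessary & Sufficient\\
\hline
Order-blind & mean-square & $k^2\ln n/\ln^6(k\ln n)$ & $k^2\ln n$\\
Order-blind & $\theta$-burst & $k^2\ln n/\ln^6(k\ln n)$ & $k^2\ln n$\\
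Order-blind & bounded & $k^{5/3}\ln n/\ln^6(k\ln n)$ & $k^2\ln n$\\
Any single-pass & mean-square & $k$ & $k\ln n$\\
\hline
\end{tabular}
\caption{Number of binary measurements, up to constant factors, for $k\ge2$, $n\ge k^3$, a fixed sufficiently large $D$, and a fixed $\theta\in(0,1/4)$.}
\label{tab}
\end{table}

\section{Discussion and Conclusions}

In this paper we have shown that the quadratic cost of the algorithm in \cite{LV} is not a defect of DeVore's matrix or of majority voting. When $n\ge k^3$, it is shared, up to polylogarithmic factors, by every binary matrix and every order-blind single-pass decoder that tolerates mean-square noise, or a constant fraction of bursts, with constant amplification. In particular, when $n$ is also polynomial in $k$, the $O(k^2)$ measurements of \cite{LV} are within a factor $O(\ln^5k)$ of optimal among such schemes. Partial knowledge of the order helps little: to save a factor $k^{c}$, a decoder must distinguish $k^{c-o(1)}$ classes among the measurements that it reads.

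Three questions remain. First, we have not tried to minimize the power of the logarithm. Second, for bounded noise alone the optimal exponent lies between $5/3$ and $2$, and we have not determined it. Third, our arguments use noise in an essential way. They do not exclude a subquadratic order-blind decoder that is required to work only on exact measurements.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
By Bernstein's inequality, $|p'(0)|\le N\max_{[-1,1]}|p|$ for polynomials $p$ of degree at most $N$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-1,1]$, of total variation at most $N$, with $\int p\,d\nu=p'(0)$ for all such $p$. Taking $p=1$ shows that $\nu_+$ and $\nu_-$ have equal mass, which is at most $N/2$. Give $\alpha^\pm$ the law $(2/N)\nu_\pm$, with the remaining mass placed at $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
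Let $\Gamma$ be the correlation matrix of $z$, and let $B=q\Lambda\operatorname{diag}(s_i^{-2})$, so that $\Gamma\preceq B$. For $l\ge1$, the entrywise power $\Gamma^{\circ(l-1)}$ is positive semidefinite with unit diagonal. By the Schur product theorem, $\Gamma^{\circ l}\preceq B\circ\Gamma^{\circ(l-1)}=B$.

Expand $F_i(z_i)$ in the orthonormal Hermite polynomials of $z_i/s_i$, and let $c_l\in\R^q$ collect the coefficients of degree $l$. The variance in question is
\[
q^{-2}\sum_{l\ge1}c_l^\top\Gamma^{\circ l}c_l\le q^{-2}\sum_{l\ge1}c_l^\top Bc_l ,
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
For almost every $p$, the number $|Q_\mu(p)-Q_\nu(p)|$ is the length of the set of $a$ for which $p$ lies between $F_\mu(a)$ and $F_\nu(a)$. Let $g\ge0$ be in $L^2$, and let $g^*$ be its uncentered Hardy--Littlewood maximal function. Then
\begin{align*}
\int g\,|Q_\mu-Q_\nu|\,dp&\le\int|F_\mu(a)-F_\nu(a)|\;g^*(F_\mu(a))\,da\\
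&\le\Big(\int\frac{(F_\mu-F_\nu)^2}\rho\,da\Big)^{1/2}\Big(\int g^*(F_\mu(a))^2\rho(a)\,da\Big)^{1/2}.
\end{align*}
Since $\mu\ge\rho\,da$, the image of $\rho\,da$ under $F_\mu$ is dominated by Lebesgue measure. So the last factor is at most $\|g^*\|_{L^2}\le C\|g\|_{L^2}$. Now take $g=|Q_\mu-Q_\nu|$.
\end{proof}

\end{document}
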